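# The Price of Conditioning in Low-Precision Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Bit centering lets a training algorithm reach any accuracy with low-precision numbers, but its guarantee needs a bit width that grows like $\log\kappa$, where $\kappa$ is the condition number. Preconditioning is the natural remedy, yet a preconditioner must itself be stored at some precision. We determine what conditioning costs when a linear layer is trained from stochastically rounded gradients with $b$ bits of optimizer state per parameter. At any fixed width above an absolute constant, $\exp(\Theta(\sqrt{\log\kappa}))$ passes are necessary and sufficient to reduce the error tenfold. For growing $b$ the exponent is $\sqrt{(\log\kappa)/b}$, up to a factor logarithmic in that quantity. The lower bound holds for every randomized algorithm, even one given an arbitrary encoding of the Hessian with $b$ bits per entry. It therefore applies to algorithms with more than quadratic memory.

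## 1 Introduction

Fitting a linear layer to $N$ examples is the finite-sum problem

$$\text{minimize } f(W)=\frac1{2N}\sum_{i=1}^N\|W^Tx_i-y_i\|^2\qquad\text{over } W\in\mathbb R^{d\times d}.\tag{1}$$

Its gradient is $H(W-W^*)$, where $H=\frac1N\sum_i x_ix_i^T$ and $W^*$ is the solution. We normalize so that $\kappa^{-1}I\preceq H\preceq I$.

De Sa et al. [7] showed that low precision need not limit the accuracy of training. Their algorithm, HALP, spends each epoch computing a low-precision correction to a full-precision center, and then re-centers and re-scales. Its guaranteed epoch length diverges when the bit width falls to a threshold logarithmic in $\kappa$. They read this as a tradeoff between precision and conditioning, and suggested preconditioning as a way around it.

This leaves the main question open. An explicit inverse of $H$ with $O(\log\kappa)$ bits per entry makes an epoch short, but that is the width we hoped to avoid. Could a better encoding make conditioning harmless at 8 or 16 bits? Or must the cost at a fixed width be polynomial in $\kappa$, as it is for gradient descent?

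We show that neither is the case. We let the optimizer spend $b$ bits per parameter however it likes, and give it bit-centered gradients with $p$ bits of precision. Table 1 summarizes the optimal cost of an epoch.

**Table 1.** Optimal number of passes per epoch for problem (1). Here $b_0$ is an absolute constant, $b\ge b_0$, and $\rho=(\log\kappa)/b$. The first three rows are for $\rho\to\infty$.

| State bits per parameter | Gradient precision $p$ | Passes |
|---|---|---|
| fixed | fixed | $\exp(\Theta(\sqrt{\log\kappa}))$ |
| $b$ | $\sqrt{b\log\kappa}$ | $\exp(\Theta(\sqrt\rho))$ |
| $b$ | $b$ | between $\exp(\Omega(\sqrt\rho))$ and $\exp(O(\sqrt\rho\log\rho))$ |
| $\log\kappa$ | $\log\kappa$ | $O(1)$ |

We make the following contributions.

- In Section 3, we formalize one epoch of bit-centered training with a bounded optimizer state.
- In Section 4, we give an algorithm, HALE, whose epochs take $\kappa^{o(1)}$ passes at a fixed width.
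- In Section 5, we prove our main result, a matching lower bound. It implies that $\Omega(\log\kappa)$ bits are necessary for an epoch length independent of $\kappa$, whatever the number format or preconditioner.

## 2 Related work

Low-precision training now quantizes gradients [1], optimizer state [9] and preconditioners [22], and it can dispense with master weights [16]. These works analyze particular algorithms. Kim [13] gives information-theoretic lower bounds for bit-constrained stochastic optimization by reduction from mean estimation. In numerical analysis, the standard guarantees for mixed-precision iterative refinement also tie the precision of the factorization to the condition number [6]. Kelner [11] studies the bit complexity of linear systems when the matrix itself can be read.

Our memory model is that of Woodworth and Srebro [23]. Memory lower bounds are known for nonsmooth optimization and feasibility problems [4, 14, 15, 24] and for regression from isotropic samples [17, 20]. Sharan, Sidford and Valiant [20] also conjectured a lower bound for ill-conditioned regression with $o(d^2)$ bits. For a single system in high dimension, $\Omega(\sqrt\kappa)$ matrix-vector products are needed even with unlimited memory [8, 19]. These last bounds do not constrain our problem, where one pass already provides $d$ products. Our range of memory, from $d^2$ to $d^2\log\kappa$ bits, is the one in which the whole Hessian fits and only its precision is limited. We know of no earlier lower bound for quadratics that is superpolylogarithmic in $\kappa$ in this range.

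The closest lower-bound technique is Blanchard's [4]. We borrow from it a hierarchy of random subspaces and nested time intervals, and from Marsden et al. [14] the idea of counting robustly independent queries. The new steps are a volume argument that charges all levels to the same memory, and a way to find one moment at which many levels are charged. Together they give the square root in the exponent.

The closest algorithm is the recursive cutting-plane method of Blanchard, Zhang and Jaillet [5]. With $m$ blocks it saves a factor $m$ in memory and makes $O((d/m)\log(1/\epsilon))$ recursive calls per level. For quadratics, we save a factor $m^2$ and, at a fixed width, make $O(1)$ recursive calls per level. We also use nested iteration as in multilevel methods [3, 12], randomized range finding [10], and repeated approximate inversion in the spirit of Rump [18].

## 3 Warmup: One epoch with $b$ bits

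Logarithms are base 2 and $\ell=\log\kappa$. Matrix norms are operator norms unless marked otherwise. The letters $c$ and $C$ denote absolute constants.

**Bit centering.** Suppose that the current center $\tilde W$ is within distance $s$ of the solution. Substituting $W=\tilde W+sZ$ and dividing $f$ by $s^2$ gives a problem with the same Hessian and a solution of norm at most 1. An *epoch* is therefore the following task: given that $\|W^*\|\le1$, output $\hat W$ with $\|\hat W-W^*\|\le1/10$. Running $K$ epochs reduces the error bound by $10^K$.

**Quantization.** A query is a vector $v=(w,\xi)\in\mathbb R^d\times\mathbb R^d$, and its exact answer is

$$g=H(w-W^*\xi).$$

When $\xi$ is a coordinate vector, $g$ is a column of the gradient. When $\xi=0$, it is a difference of two such columns. The oracle rounds $g$ stochastically at a scale fitted to its norm. It returns

$$\tau=\lceil\log\|g\|\rceil\quad\text{and}\quad\lfloor g/\delta+u\rfloor,\qquad\text{where }\delta=2^{\tau-p}/\sqrt d$$

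and $u$ is a fresh uniform vector in $[0,1)^d$. If $g=0$, it says so. An answer can be written with $p+O(1)$ bits per coordinate and one exponent. A *pass* is $d$ calls, which is one full gradient.

**State.** A *$b$-bit algorithm* keeps at most $bd^2$ bits between calls. Its query is a function of this state, and its next state is a function of the state and the answer. Both functions may depend on the time and on a read-only random tape. Computation between calls is unrestricted. The output is write-only, and we think of it as being added to the center.

The budget is an average over parameters. An algorithm may hold a few numbers at high precision and many at low precision.

**Range.** We assume throughout that

$$1\le b\le\ell,\qquad 1\le p\le\sqrt{b\ell},\qquad \ell\le(\log d)^2.\tag{2}$$

This includes the case $p=b$ and, for large $d$, every condition number polynomial in $d$.

## 4 HALE: High-accuracy low-precision elimination

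Block Gaussian elimination stores triangular factors with about $d^2$ high-precision entries. HALE keeps only the small pivot blocks at high precision. It recovers the effect of the other blocks from gradients whenever it needs them.

**Implicit elimination.** Let $S_0=H$. Level $j$ consists of two $d\times k_j$ matrices $U_j,V_j$ and a scale $\sigma_j$. These define

$$D_j=U_j^TS_{j-1}V_j,\qquad P_j=S_{j-1}V_jD_j^{-1}U_j^T,\qquad S_j=(I-P_j)S_{j-1}.\tag{3}$$

The Schur complements $S_j$ are never stored. To apply $S_j$ to $X$, we move $X$ along $V_1,\dots,V_j$ until its ordinary gradient $HX$ is close to $S_jX$. The oracle's scale shrinks with the gradient, so the rounded answer then reveals $S_jX$.

There will be $O(m)$ levels. Each has $O(d/m)$ columns and covers a factor of about $\kappa^{1/m}$ in scale. Its pivot data take about $(d/m)^2\ell/m$ bits, and $U_j$ needs only $O(1)$ bits per entry. The total is $O(d^2(1+\ell/m^2))$, so we can take $m\approx\sqrt{\ell/b}$.

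**Algorithm.** For a large constant $C_0$, set

$$m=\lceil C_0\sqrt{\ell/b}\rceil,\quad k=\lceil d/m\rceil,\quad\gamma=\lceil\ell/m\rceil+8m,\quad q=\min\{p+m,\gamma\},$$

$$\Gamma=2^\gamma,\qquad\Delta=2^q,\qquad L=\lceil4\gamma/q\rceil+2.$$

A *panel* is a matrix with $d$ rows and at most $\lceil d/m^2\rceil$ columns. It is either a stored matrix or a stored matrix minus some columns of $W^*$. In both cases the oracle can be asked for the columns of $HX$. The routine $\mathrm{Grad}(X,a)$ estimates $HX$ by averaging answers, given that $\|HX\|\le2a$.

> **Algorithm 1.** $\mathrm{Reduce}_j(X,a)$, which modifies $X$ in place
>
> 1. If $j=0$, return.
> 2. For $s=0,\dots,L-1$:
>    - set $a_s=\max\{\Gamma^4\Delta^{-s},2\}\,a$;
>    - call $\mathrm{Reduce}_{j-1}(X,a_s)$;
>    - set $X\leftarrow X-V_jU_j^T\,\mathrm{Grad}(X,a_s)$.
> 3. Call $\mathrm{Reduce}_{j-1}(X,2a)$.

> **Algorithm 2.** One epoch of HALE
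>
> 1. Build levels $1,\dots,J$ as in Lemma 3, stopping when $k_1+\dots+k_J=d$.
> 2. Start from $\hat W=0$. For each panel $X$ of $\hat W-W^*$:
>    - for $s=0,\dots,mL-1$, call $\mathrm{Reduce}_J(X,\Delta^{-s})$;
>    - output these columns of $\hat W$.

**Theory.** HALE has the following guarantee.

**Theorem 1.** *There are absolute constants $b_0,d_0,C$ with the following property. Assume (2), $b\ge b_0$ and $d\ge d_0$. Then HALE is a $b$-bit algorithm that completes an epoch with probability at least $1-\exp(-\sqrt d)$, using at most*

$$\Big(2+\min\big\{b,\ \sqrt{b\ell}/p\big\}\Big)^{C\sqrt{\ell/b}}$$

*passes.*

The base is constant when $b$ is fixed or when $p=\sqrt{b\ell}$. At a fixed width, re-centering therefore reaches error $\epsilon$ in $\exp(O(\sqrt{\log\kappa}))\log(1/\epsilon)$ passes. The failure probabilities of the epochs add.

## 5 Lower bound: No encoding does better

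**Theory.** We allow the algorithm unlimited preprocessing of the Hessian. It may begin with the best preconditioner that fits in its state.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Assume (2) and $b\le c\ell$. Any $b$-bit algorithm that completes an epoch with probability at least $1/2$ on every instance needs at least*

$$2^{c\sqrt{\ell/b}}$$

*passes in the worst case. This holds even if its initial state is an arbitrary function of $H$, and its output is an arbitrary function of its entire history.*

**Intuition.** The hard Hessian has $m\approx\sqrt{\ell/b}$ widely separated levels of curvature. Rounding hides a level unless the query nearly cancels all the stiffer ones. An algorithm can achieve this cancellation by exploring many new directions at a stiff level, or by remembering that level accurately. Its state can cover only a small fraction of the levels at any moment. The other levels force the running time to double $\Omega(m)$ times.

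**Consequences.** Theorems 1 and 2 give Table 1. We can also solve for the width. With $p=b$, an epoch of $T\ge2$ passes requires

$$b=\Omega\!\left(\frac{\log\kappa}{\log^2T}\right).$$

So a bounded number of passes needs $\Omega(\log\kappa)$ bits, the order suggested in [7]. Even a polylogarithmic number of passes needs $\Omega(\log\kappa/(\log\log\kappa)^2)$ bits.

## 6 Conclusion

For a linear layer trained from rounded gradients at a fixed width, the optimal cost of an epoch is $\exp(\Theta(\sqrt{\log\kappa}))$ passes. This is smaller than every power of $\kappa$ and larger than every power of $\log\kappa$.

Our results count oracle calls and stored bits, and we do not claim that HALE is practical. The lower bound does not cover algorithms that read the data at full precision. When $b$ grows and $p\ll\sqrt{b\ell}$, a logarithmic gap remains between the two exponents.

## A Proofs

The two proofs are independent, and each has its own parameters.

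### A.1 The upper bound

We use three standard facts.

- Suppose $E$ has $n$ rows, at most $n$ columns, and independent centered entries of sub-Gaussian norm at most $s$. Then $\|E\|\le Cs\sqrt n$ with probability at least $1-2\exp(-n)$ [21, Theorem 4.4.5].
- For $n\ge n'$, the singular values of an $n\times n'$ standard Gaussian matrix lie within $\sqrt{n'}+t$ of $\sqrt n$ with probability at least $1-2\exp(-t^2/2)$.
- For $B\ge1$, at most $(CB)^n$ vectors of $\mathbb Z^n$ have norm at most $B\sqrt n$. This follows by comparing volumes.

Consequently, a matrix with $n$ rows, at most $n$ columns and norm at most $B$ can be stored to error $\omega\le B$ with $O(\log(2B/\omega))$ bits per entry. Round it stochastically to the grid of spacing $c\omega/\sqrt n$, redrawing if the error exceeds $\omega$. We call this *rounding within $\omega$*.

Take $C_0$ large, so that $m$ is large. For $0\le j\le4m$, put $\theta_j=32^{j-5m}/\Delta$. Then

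$$\theta_j\le32^{-m}/\Delta,\qquad4^{4m}\le\Gamma,\qquad\Delta\le\Gamma,\qquad\kappa\le\Gamma^m.$$

**Lemma 1.** *Suppose $\|HX\|\le2a$ and the stored copy of the panel $X$ has error at most $\theta_0a/3$. Then $\mathrm{Grad}(X,a)$ can return $\hat G$ with $\|\hat G-HX\|\le\theta_0a$, with probability at least $1-4\exp(-d)$. It uses $2^{O(m)}$ calls per column, $O(\gamma)$ bits per entry, and $O(d(\ell+m))$ further bits.*

*Proof.* For each column, average $N_0=\lceil C4^{-p}\theta_0^{-2}\rceil=2^{O(m)}$ answers. The running integer sum takes $O(d(p+m))$ bits, and all these answers have the same exponent. The errors of the averages are independent and centered, with sub-Gaussian norm $O(2^{-p}a/\sqrt{dN_0})$.

Store each finished column by stochastic rounding with spacing $c\theta_0a/\sqrt d$. This takes $O(\log(1/\theta_0))=O(\gamma)$ bits per entry. By the first fact, each of the two error matrices has norm at most $\theta_0a/3$. ∎

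For now we treat updates to $X$ as exact and assume that every call to Grad succeeds. We return to both points in the proof of the theorem.

Let $\sigma_0=1$. Call level $j$ *valid* if $U_j$ has orthonormal columns and

$$\|D_j-I\|\le m\theta_{j-1},\qquad\|S_{j-1}V_j\|\le\tfrac52,\qquad\|V_j\|\le2\Gamma/\sigma_{j-1},$$

$$\|S_j\|\le\sigma_j,\qquad\sigma_{j-1}/\Gamma\le\sigma_j\le4\sigma_{j-1}.$$

We allow $k_j=0$, in which case $P_j=0$. Let $\mathcal V_j$ be the span of the columns of $V_1,\dots,V_j$. By induction from (3),

$$S_j\mathcal V_j=0\qquad\text{and}\qquad S_jx\in H(x+\mathcal V_j)\ \text{ for all }x.\tag{4}$$

For valid levels we have $\|S_{j-1}V_jD_j^{-1}\|\le3$ and $\|I-P_j\|\le4$. Hence, for $i\le j\le4m$,

$$\|S_{j-1}X-S_jX\|\le3\|U_j^TS_{j-1}X\|,\qquad\|S_iX\|\le4^i\|HX\|\le\Gamma\frac{\sigma_i}{\sigma_j}\|HX\|.\tag{5}$$

Call $(X,a)$ *$j$-admissible* if $\|S_jX\|\le a$ and $\|S_iX\|\le\Gamma^3a\,\sigma_i/\sigma_j$ for all $i<j$.

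**Lemma 2.** *Suppose levels $1,\dots,j$ are valid, $j\le4m$, and $(X,a)$ is $j$-admissible. Then $\mathrm{Reduce}_j(X,a)$ changes the columns of $X$ only by vectors in $\mathcal V_j$. It calls Grad fewer than $(L+1)^j$ times, and its result $X^{\rm out}$ satisfies*

$$\|HX^{\rm out}-S_jX\|\le\theta_ja.$$

*Proof.* The first two claims follow directly from the recursion. We prove the third by induction on $j$, the case $j=0$ being trivial.

Write $\theta=\theta_{j-1}$. Let $X_s$ be the panel before iteration $s$, and put $z_s=\|U_j^TS_{j-1}X_s\|$. By (4), $S_jX_s=S_jX$ throughout. We claim that $(X_s,a_s)$ is $(j-1)$-admissible for $0\le s\le L$. For $s=0$ this follows from $a_0=\Gamma^4a$ and $\sigma_{j-1}\le\Gamma\sigma_j$.

Assume the claim for $s$. The recursive call produces $X'$ with $S_{j-1}X'=S_{j-1}X_s$ and $\|HX'-S_{j-1}X_s\|\le\theta a_s$. So $\|HX'\|\le2a_s$, and Grad returns $\hat G$ with $\|\hat G-S_{j-1}X_s\|\le2\theta a_s$. The update gives

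$$U_j^TS_{j-1}X_{s+1}=(I-D_j)U_j^TS_{j-1}X_s-D_jU_j^T(\hat G-S_{j-1}X_s),$$

and therefore

$$z_{s+1}\le m\theta z_s+4\theta a_s\le(m+4)\theta a_s.\tag{6}$$

By (5),

$$\|S_{j-1}X_{s+1}\|\le a+3z_{s+1}\le a+\frac{a_s}{2\Delta}\le a_{s+1}.$$

For $i<j-1$, (5) and $\|\hat G\|\le2a_s$ give

$$\|S_iX_{s+1}\|\le\|S_iX'\|+\sigma_i\|V_j\|\|\hat G\|\le6\Gamma a_s\frac{\sigma_i}{\sigma_{j-1}}\le\Gamma^3a_{s+1}\frac{\sigma_i}{\sigma_{j-1}}.$$

This proves the claim.

Since $a_{L-2}=a_{L-1}=a_L=2a$, two uses of (6) give $z_L\le2m(m+4)\theta^2a+8\theta a\le9\theta a$. After the last recursive call, the error is at most $2\theta a+3z_L\le29\theta a\le\theta_ja$. ∎

**Lemma 3.** *Suppose levels $1,\dots,j-1$ are valid and $j\le4m$. With probability at least $1-4\exp(-k/200)$, we can build a valid level $j$ for which either*

$$k_j\ge k\qquad\text{or}\qquad\sigma_j=\sigma_{j-1}/\sqrt\Gamma.$$

*This takes $O(mL)$ calls to $\mathrm{Reduce}_{j-1}$ and Grad. The level occupies $O(k^2\gamma+dk_j)$ bits. Besides the active panel, building it needs $O(dk\gamma)$ temporary bits.*

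*Proof.* Write $S=S_{j-1}$, $\sigma=\sigma_{j-1}$ and $\theta=\theta_{j-1}$. Read a fresh $d\times2k$ matrix $\Omega$ from the tape, with independent $N(0,1/(9d))$ entries. For the analysis, let $E$ contain the top $k$ right singular vectors of $S$. With the stated probability, $\|\Omega\|\le1$ and all $k$ singular values of $E^T\Omega$ are at least $\omega=1/(10\sqrt m)$. Put

$$B=S\Omega/\sigma,\qquad M=B^TB+\Gamma^{-2}I.$$

Then $\Gamma^{-2}I\preceq M\preceq2I$.

*Measuring.* Suppose $Y$ has at most $2k$ columns and $Y^TMY\preceq I$. Then $\|BY\|\le1$ and $\|Y\|\le\Gamma$. Split $\Omega Y/\sigma$ into at most $2m$ panels. Each is $(j-1)$-admissible with $a=1$. Applying Reduce and then Grad to each gives $\hat G$ with

$$\|\hat G-BY\|\le\beta:=2\sqrt{2m}\,\theta\le\frac1{100\Delta}.$$

*Whitening.* Start from $Y=I/2$, and write $A=Y^TMY$. The estimate $\hat A=\hat G^T\hat G+\Gamma^{-2}Y^TY$ is within $3\beta$ of $A$. Replace $Y$ by $0.9\,Y(\hat A+4\beta I)^{-1/2}$, rounded within $\Gamma^{-2}$.

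Let $\lambda\ge\Gamma^{-2}/4$ be the least eigenvalue of $A$. We have $A\preceq\hat A+4\beta I\preceq A+7\beta I$. So before rounding, the singular values of the new $M^{1/2}Y$ lie between $0.9\sqrt{\lambda/(\lambda+7\beta)}$ and $0.9$. Rounding changes each by a relative amount at most $4/\Gamma$. The new $A$ is therefore at most $I$, and its least eigenvalue is at least

$$\frac34\cdot\frac{\lambda}{\lambda+7\beta}\ge\min\{\tfrac12,\Delta\lambda\}.$$

After $L$ rounds, $\frac12I\preceq Y^TMY\preceq I$.

*Choosing pivots.* Take a singular value decomposition $Y=\sum_ls_lu_lz_l^T$. Let $Y_1$ have the columns $s_lu_l=Yz_l$ for which $s_l\le\Gamma/2$, and let $k_j$ be their number. Since $\Gamma^{-2}Y_1^TY_1\preceq I/4$, the singular values of $BY_1$ lie in $[\frac12,1]$. For $y$ orthogonal to the range of $Y_1$,

$$\|By\|\le\|Y^{-1}y\|\le2\|y\|/\Gamma.\tag{7}$$

Measure $\hat G\approx BY_1$ and round it within $1/100$ to get $\bar G$. Let $U_j$ be the Gram–Schmidt basis of the columns of $\bar G$. Let $\hat D$ be $U_j^T\hat G$ rounded within $\beta$, and define

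$$V_j=\Omega Y_1\hat D^{-1}/\sigma.$$

We store only $Y$, $\hat D$ and $\bar G$, which fit in the stated space.

Since $\|\bar G-BY_1\|\le0.02$, the least singular value of $U_j^TBY_1$ is at least $0.46$. Also $\|\hat D-U_j^TBY_1\|\le2\beta$, so $\|\hat D^{-1}\|\le\frac52$. This gives $\|D_j-I\|\le5\beta\le m\theta$, together with the required bounds on $SV_j$ and $V_j$.

*Choosing the scale.* If $k_j\ge k$, set $\sigma_j=4\sigma$. This is valid because $\|I-P_j\|\le4$.

Suppose instead that $k_j<k$. The matrix $S_j\Omega=\sigma(I-P_j)B$ vanishes on the range of $Y_1$, so (7) gives $\|S_j\Omega\|\le\zeta:=8\sigma/\Gamma$. As $P_j$ has rank less than $k$, the $k$th singular value of $S\Omega$ is at most $\zeta$. That singular value is at least $\omega$ times the $k$th singular value of $S$. Hence $S'=S-SEE^T$ has norm at most $\zeta/\omega$, and

$$\omega\|(I-P_j)SE\|\le\|(I-P_j)SEE^T\Omega\|\le\zeta+4\zeta/\omega.$$

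It follows that

$$\|S_j\|\le\|(I-P_j)SE\|+4\|S'\|\le9\zeta/\omega^2=7200\,m\sigma/\Gamma\le\sigma/\sqrt\Gamma.$$

So we may set $\sigma_j=\sigma/\sqrt\Gamma$. ∎

**Proof of Theorem 1.** *Number of levels.* The map $S_{j-1}$ vanishes on $\mathcal V_{j-1}$, and $S_{j-1}V_j$ has full column rank. So $\dim\mathcal V_j=k_1+\dots+k_j$, and at most $m$ levels have $k_j\ge k$.

If $\mathcal V_j\ne\mathbb R^d$, apply (4) to a unit vector orthogonal to $\mathcal V_j$. This gives $\sigma_j\ge1/\kappa$. If $s$ of the first $j$ levels reduced the scale, then $4^m\Gamma^{-s/2}\ge\Gamma^{-m}$, so $s\le2m$. The construction thus stops at some $J\le3m+1$, and $S_J=0$.

*Accuracy.* By (5), $\|HX\|\le a$ implies that $(X,a)$ is $J$-admissible. Lemma 2 then reduces $\|HX\|$ to at most $a/\Delta$. Each panel starts with $\|HX\|\le1$, so it ends with $\|X\|\le\kappa\Delta^{-mL}\le1/(10m)$. There are at most $m^2$ panels, so $\|\hat W-W^*\|\le1/10$.

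*Passes.* There are $O(m^3L)(L+1)^{4m}$ calls to Grad, and each costs $2^{O(m)}$ passes. The total is $L^{O(m)}$, where

$$L=O\!\left(1+\frac{\ell}{m(p+m)}\right)=O\big(1+\min\{b,\sqrt{b\ell}/p\}\big).$$

*Memory.* Every tolerance $a$ lies between $\Gamma^{-O(m)}$ and $\Gamma^{O(m)}$. The initial norm of a panel, the norm of each update, and the number of updates are all at most $\Gamma^{O(m)}$.

Round the stored panel within $\Gamma^{-Cm}$ initially and after each update. For large $C$, it stays within $\theta_0a/3$ of the exactly updated panel, for every tolerance $a$ that occurs. The stored copy is used only for queries and for the output. Lemma 1 covers its error in queries, and the slack in $\kappa\Delta^{-mL}\le\Gamma^{-3m}$ covers its error in the output.

Only one panel is active at a time, and it takes $O((d^2/m^2)\,m\gamma)$ bits. Adding the levels, temporary storage and counters gives

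$$O(d^2\gamma/m)=O\big(d^2(1+\ell/m^2)\big).$$

This is at most $bd^2$ once $C_0$ and $b_0$ are large.

*Failure probability.* We abort if any resource bound is exceeded. A union bound gives failure probability at most $L^{O(m)}\exp(-d)+16m\exp(-k/200)$. By (2), this is below $\exp(-\sqrt d)$ for large $d$. ∎

### A.2 The lower bound

Fix a small constant $c_1>0$ and set

$$m=\lfloor c_1\sqrt{\ell/b}\rfloor,\quad\gamma=\frac\ell m,\quad\eta=p+3m,\quad\epsilon=2^{-\eta},\quad k=8\Big\lfloor\frac d{80m}\Big\rfloor,\quad R=\frac k2.$$

By taking the constant $c$ of Theorem 2 small, we may assume that $m$ is as large as needed. The notation $o(1)$ refers to $m\to\infty$. From (2),

$$d\ge4^m,\qquad\eta\le2c_1\gamma,\qquad\frac d{11m}\le k\le\frac d{10m}.$$

Consider an algorithm that makes $n\le d2^m$ calls, since otherwise there is nothing to prove. We may assume that it makes exactly $n$ calls and never queries zero. We use Anderson's inequality [2] in the following form: shifting a centered Gaussian vector can only decrease its probability of lying in a given ball about the origin.

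**The instance.** Let $G$ and $Z$ be independent $d\times d$ matrices with independent $N(0,1/(9d))$ entries. Divide the rows into $m$ levels. Levels $1,\dots,m-1$ have $k$ rows each, and level $m$ has the rest, at least $0.9d$. Let $\Lambda$ be diagonal, with value $\lambda_i=\frac122^{-(i-1)\gamma}$ on level $i$. Define

$$A=I+\epsilon G,\qquad H=A^T\Lambda A,\qquad W^*=A^{-1}Z,\qquad F=[A,\,-Z].$$

Let $F_i$ be the rows of $F$ in level $i$. The exact answer to a query $v$ is $g=A^Th$, where $h=\Lambda Fv$.

Let $\mathcal E$ be the event $\|G\|,\|Z\|\le3/4$, which has probability $1-o(1)$. On $\mathcal E$ we have $\kappa^{-1}I\preceq H\preceq I$ and $\|W^*\|\le1$. This is an instance of (1): take the $x_i$ to be the columns of $\sqrt d\,H^{1/2}$, and $y_i=W^{*T}x_i$.

Let $v_t$ be the query at time $t$, let $\tau_t$ be the exponent returned, and put $\hat v_t=2^{-\tau_t}v_t$. On $\mathcal E$,

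$$\|F\|\le2,\qquad\|g-h\|\le2\epsilon\|g\|,\qquad\|\lambda_iF_i\hat v_t\|\le2\ \text{ for all }i,t.\tag{8}$$

Call a set of times *$i$-independent* if, for each of its members $t$, the vector $\lambda_i\hat v_t$ is at distance more than $\epsilon$ from the span of the queries at its earlier members. For a time interval $I$, let $\mathrm{rk}_i(I)$ be the largest size of an $i$-independent subset of $I$. Independence passes to subsets. The quantity $\mathrm{rk}_i(I)$ is nondecreasing in $I$ and nonincreasing in $i$.

**Replays.** We want to reproduce the run while reading little of $F$. A *hint* specifies, for each time $t$, the integer $\tau_t-\lceil\log\|v_t\|\rceil$ and a correction $\chi_t\in\mathbb Z^d$. A *replay* is given a starting time $s$, a state, a hint, the random tape and the rounding vectors $u_t$. For each level $i$ it keeps a matrix $Q_i$ with orthonormal columns, initially empty. At each time $t\ge s$ it does the following.

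1. It computes $v_t$ from its state, and $\tau_t$, $\delta_t$ and $\hat v_t$ from the hint.
2. For each $i$, it checks whether $\lambda_i\hat v_t$ is farther than $\epsilon$ from the range of $Q_i$. If so, it appends the normalized residual $y$ to $Q_i$ and *reads* the exact product $F_iy$.
3. It forms $\tilde h_t$, whose $i$th block is $\lambda_iF_iQ_iQ_i^Tv_t$, and updates its state with the answer $(\tau_t,\lfloor\tilde h_t/\delta_t+u_t\rfloor+\chi_t)$.

For fixed inputs, a replay depends on $F$ only through its reads.

**Lemma 4.** *There is a fixed set $\mathcal H$ of at most $2^{d^2/100}$ hints such that the following holds with probability $1-o(1)$. For every $s$, some hint in $\mathcal H$ makes the replay from the true state at time $s$ reproduce the true run.*

*Proof.* We first bound the exponents. Given the tape, the algorithm has at most $n2^{bd^2}$ possible queries. For each such $v$, a coordinate of $Fv$ is Gaussian with standard deviation at least $\epsilon\|v\|/(3\sqrt d)$. Thus

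$$\Pr\big[\|Fv\|\le2^{-d^3/2}\|v\|\big]\le3\sqrt d\,2^{\eta-d^3/2}.$$

On $\mathcal E$ we have $\|Fv\|/\kappa\le\|g\|\le\sqrt2\|v\|$. By a union bound, with probability $1-o(1)$ every $\tau_t-\lceil\log\|v_t\|\rceil$ lies in $[-d^3,1]$. Since $n\le d^{3/2}$, there are $2^{O(n\log d)}=2^{o(d^2)}$ such sequences.

Now fix $s$ and an instance in $\mathcal E$. Define $\tilde h_t$ along the true run. The corrections that we need are

$$\chi_t=\lfloor g_t/\delta_t+u_t\rfloor-\lfloor\tilde h_t/\delta_t+u_t\rfloor.$$

By step 2 and (8), $\|g_t-\tilde h_t\|\le4\sqrt m\,\epsilon\,2^{\tau_t}$. Hence

$$\|(g_t-\tilde h_t)/\delta_t\|_1\le4\sqrt m\,8^{-m}d.$$

For $u$ uniform in $[0,1)$, the variable $D=|\lfloor x+u\rfloor-\lfloor y+u\rfloor|$ takes at most two consecutive integer values and has mean $|x-y|$. So $\mathbb E\,2^D\le\exp(|x-y|)$. Each $u_t$ is independent of the past and of $g_t$ and $\tilde h_t$, and therefore

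$$\mathbb E\,2^{\sum_t\|\chi_t\|_1}\le\exp(4\sqrt m\,4^{-m}d^2).$$

With $K=\lfloor2^{-m}d^2\rfloor$, Markov's inequality gives $\sum_t\|\chi_t\|_1\le K$ except with probability $2^{-K/2}$. We take a union bound over $s$. The number of vectors in $\mathbb Z^{nd}$ of $\ell_1$-norm at most $K$ is at most $\binom{2nd+K}K=2^{O(mK)}=2^{o(d^2)}$. ∎

**Lemma 5.** *The probability that the algorithm succeeds and $\mathrm{rk}_m([1,n])<R$ is $o(1)$.*

*Proof.* Condition on $G$, the tape, the rounding vectors, and the rows of $Z$ outside level $m$. These determine the initial state. Fix a hint and run the replay from time 1, aborting if it would make $R$ reads at level $m$.

Let $Z_m$ be the level-$m$ rows of $Z$. The replay learns $Z_m\xi$ for fewer than $R$ vectors $\xi$. Conditional on its reads, the restriction of $Z_m$ to the orthogonal complement of these vectors consists of at least $0.9d(d-R)\ge0.8d^2$ independent $N(0,1/(9d))$ entries. By Anderson's inequality and a Chernoff bound, the probability that the replay finishes with $\|\hat W-Z\|_F^2\le d/64$ is at most

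$$\Pr\big[\chi^2_{\lceil0.8d^2\rceil}\le9d^2/64\big]\le\exp(9d^2/128)\,2^{-0.4d^2}\le2^{-d^2/4}.$$

So with probability $1-o(1)$, no hint in $\mathcal H$ has this outcome.

On $\mathcal E$ we have $\|W^*-Z\|\le\epsilon$, so success implies $\|\hat W-Z\|\le1/8$ and hence $\|\hat W-Z\|_F^2\le d/64$. In a replay of the true run, the times of the level-$m$ reads are $m$-independent. If $\mathrm{rk}_m([1,n])<R$, that replay does not abort. Lemma 4 completes the proof. ∎

Call level $i$ *heavy at time $s$* if there are an interval $I=[s,s']$ and a level $j>i$ with

$$\mathrm{rk}_i(I)<R\qquad\text{and}\qquad(j-i)\,\mathrm{rk}_j(I)\ge R/16.$$

This says that the algorithm gets well past level $i$ without exploring it. The next lemma shows that all heavy levels are paid for from the same $bd^2$ bits.

**Lemma 6.** *With probability $1-o(1)$, fewer than $m/8$ levels are heavy at every time.*

*Proof.* *A joint bound on volumes.* Fix all inputs of a replay. For $i<m$, let $\rho_{i,l}$ be the distance from the $l$th vector read at level $i$ to the span of the earlier vectors read at that level.

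The rows of $F$ are independent Gaussians with a common covariance that is at least $\epsilon^2I/(9d)$. Each new direction $y$ is a unit vector orthogonal to the earlier directions of its level. So, conditional on all earlier reads, $F_iy$ is Gaussian with covariance $\sigma^2I_k$ for some $\sigma\ge\epsilon/(3\sqrt d)$.

For $l\le R$, the distance $\rho_{i,l}$ is the norm of the projection of this vector onto a subspace of dimension $\nu\ge k/2$. Put $q=k/4$, which is even. A standard Gaussian vector $z\in\mathbb R^\nu$ satisfies

$$\mathbb E\|z\|^{-q}=\frac1{(\nu-2)(\nu-4)\cdots(\nu-q)}\le(k/4)^{-q/2}.$$

Since $\sigma\sqrt k/2\ge\epsilon^2$, Anderson's inequality shows that $(\epsilon^2/\rho_{i,l})^q$ has conditional expectation at most 1. For any fixed $n_1,\dots,n_{m-1}\in\{0,\dots,R\}$, it follows that

$$\mathbb E\prod_{i<m}\prod_{l\le n_i}(\epsilon^2/\rho_{i,l})^q\le1,$$

where we omit the factors for reads that never occur.

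There are at most $n\,2^{bd^2}|\mathcal H|(R+1)^m\le2^{1.1bd^2}$ choices of starting time, state, hint and counts. By Markov's inequality, with probability $1-o(1)$ all of them satisfy

$$\sum_{i<m}\sum_{l\le n_i}\log\frac{\epsilon^2}{\rho_{i,l}}\le\frac{2bd^2}q=\frac{8bd^2}k.\tag{9}$$

By Lemma 4, we may assume that (9) holds for the true run from every starting time. We also assume $\mathcal E$.

*The contribution of a heavy level.* Let $i$ be heavy at $s$, as witnessed by $I=[s,s']$ and $j$. Let $Q$ be the matrix $Q_i$ after time $s'$ in the replay from $s$, and let $n_i$ be its number of columns. Then $1\le n_i\le\mathrm{rk}_i(I)<R$. Put $r=\mathrm{rk}_j(I)$, which is also less than $R$.

Let $X$ have the columns $\lambda_i\hat v_t$, where $t$ ranges over a $j$-independent set of size $r$ in $I$. Each column is farther than $\epsilon2^{(j-i)\gamma}$ from the span of the earlier ones. Hence

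$$\tfrac12\log\det(I+X^TX)\ge r(j-i)\gamma-r\eta\ge R\gamma/16-R\eta.$$

Write $X=QY+E$ with $Y=Q^TX$. Every column of $E$ has norm at most $\epsilon$, and $X^TX=Y^TY+E^TE$. Therefore

$$\det(I+X^TX)\le\det(I+Y^TY)\det(I+E^TE)\le2^r\det(I+YY^T).$$

Let $B=F_iQ$. By (8), the columns of $B$ have norm at most 2, and the columns of $BY=F_iX-F_iE$ have norm at most 3. Apply the AM–GM inequality to the eigenvalues of $(I+YY^T)^{1/2}B^TB(I+YY^T)^{1/2}$, whose trace is $\|B\|_F^2+\|BY\|_F^2$. This gives

$$\det(B^TB)\det(I+YY^T)\le\Big(\frac{4n_i+9r}{n_i}\Big)^{n_i}\le4^{n_i}\exp(9r/4)\le2^{6R}.$$

Since $\prod_{l\le n_i}\rho_{i,l}=\det(B^TB)^{1/2}$, the last three displays imply

$$\sum_{l\le n_i}\log\frac{\epsilon^2}{\rho_{i,l}}\ge\frac{R\gamma}{16}-3R\eta-4R\ge\frac{R\gamma}{32},$$

provided that $c_1$ is small.

Use these counts in (9) for the levels that are heavy at $s$, and take $n_i=0$ for the others. The number of heavy levels is then at most

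$$\frac{8bd^2}k\cdot\frac{32}{R\gamma}\le512\cdot121\,\frac{bm^3}\ell\le512\cdot121\,c_1^2\,m<\frac m8.\qquad∎$$

The last lemma is deterministic.

**Lemma 7.** *Suppose $\mathrm{rk}_m([1,n])\ge R$ and fewer than $m/8$ levels are heavy at every time. Then $n\ge R\,2^{m/4-1}$.*

*Proof.* We construct nested intervals with decreasing levels, starting from $([1,n],m)$. Suppose that the current pair is $(I,j)$, with $j\ge1$ and $\mathrm{rk}_j(I)\ge R$.

Choose $R$ times in $I$ that are $j$-independent. Their first and second halves span disjoint intervals. Let $t_1<\dots<t_{R/2}$ be the half that spans the shorter interval, whose length is at most $|I|/2$.

For $1\le x\le R/2$, let $a(x)$ be the least integer $a\ge1$ such that either $a=j$ or $\mathrm{rk}_{j-a}([t_1,t_x])\ge R$. This function is nonincreasing in $x$. Define

$$x_0=R/2,\qquad x_{l+1}=x_l-\Big\lceil\frac R{8a(x_l)}\Big\rceil,$$

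and stop at the first $l$ with $a(x_{l+1})\le2a(x_l)$. Up to that index, $2^l\le a(x_l)\le m$. So the process stops, and its total decrement is at most $R/4+\log m+1<R/2$. In particular, all the indices are positive.

At the stopping index, put $a=a(x_l)$ and $a'=a(x_{l+1})$, so that $a\le a'\le2a$. The next pair is

$$I'=[t_1,t_{x_{l+1}}],\qquad j'=j-a'.$$

We have $|I'|\le|I|/2$, and either $j'=0$ or $\mathrm{rk}_{j'}(I')\ge R$.

Take any $s\in I'$ and any level $i$ with $a/2\le j-i<a$. By the minimality of $a$, the interval $[s,t_{x_l}]$ has $\mathrm{rk}_i<R$. It contains at least $R/(8a)$ of our $j$-independent times, so it also has $(j-i)\,\mathrm{rk}_j\ge R/16$. Thus $i$ is heavy at *every* time in $I'$. There are $\lfloor a/2\rfloor\ge(j-j')/4-1/2$ such levels, all strictly between $j'$ and $j$.

Suppose that the construction reaches level 0 after $h$ steps. The intervals are nested and nonempty, and different steps supply different levels. So at any time in the last interval, at least $m/4-h/2$ levels are heavy. The hypothesis forces $h>m/4$. The interval before the last step contains at least $R$ times and has length at most $n2^{-(h-1)}$. This proves the lemma. ∎

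**Proof of Theorem 2.** On the random instance, the algorithm succeeds with probability at least $1/2-o(1)$. By Lemmas 5 and 6, with positive probability $\mathrm{rk}_m([1,n])\ge R$ and fewer than $m/8$ levels are heavy at every time. Lemma 7 then shows that the number of passes is

$$\frac nd\ge\frac{2^{m/4}}{44m}\ge2^{m/5}.$$

Since $m=\lfloor c_1\sqrt{\ell/b}\rfloor$, this is at least $2^{c\sqrt{\ell/b}}$ for small enough $c$. ∎
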